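# EXACT AND RESAMPLED τ-ESTIMATES WITH PROPORTIONALLY MANY GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with Gaussian regressors and errors with a bounded density, when $p/n\to\kappa\in(0,1)$. A variational formula of Parisi type describes all the residual distributions that a fit can produce, and the exponential proportion of elemental fits that produce each one. For τ-estimates with continuous losses and $\kappa<1-b$, where $b$ is the constant of the M-scale, this gives the limit of the minimal scale and locates the limit points of the norm of the error. The same is obtained for the estimate based on $e^{\nu n}$ random subsamples, for all but countably many $\nu>0$. For smooth losses such as the bisquare, even the search over all subsamples stays strictly above the minimum.

**Key Words**

Robust regression; elemental fits; proportional asymptotics; large deviations; Parisi formula.

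## 1 Introduction

High breakdown regression estimates minimize a nonconvex scale of the residuals. Following Rousseeuw (1984), they are usually approximated by the best of $N$ elemental fits, that is, hyperplanes through $p$ observations. Adrover and Bianco (1995) asked whether a τ-estimate computed in this way behaves like the exact one, and studied its breakdown point, consistency and rate for fixed $p$. Hawkins and Olive (2002) showed how slowly the best elemental fit improves with $N$ when $p$ is large. When $p$ is a sizeable fraction of $n$, the classical asymptotics also describe S- and MM-estimates poorly (Maronna and Yohai, 2010).

For convex losses the regime $p/n\to\kappa>0$ is well understood; see El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis et al. (2018). For nonconvex losses, Vilucchio et al. (2025) obtained analogous equations under a stability condition. Montanari and Saeed (2026) treated Tukey's loss when its landscape is topologically trivial; see also Liu et al. (2026). We know of no result that gives the global minimum of a robust scale without such conditions, or that describes the resampled estimate in this regime.

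This paper answers both questions for Gaussian regressors, errors with a bounded density and continuous losses. The answers are variational formulas. They determine the limit of the scale, and they determine the limit of the norm of the error whenever the minimizing radius is unique. For the resampled estimate, countably many growth rates of $N$ are excluded.

The main tool is the free energy of a spherical perceptron with an arbitrary smooth bounded potential. Its form was predicted by Györgyi and Reimann (2000) and Franz and Parisi (2016), and the convex case goes back to Shcherbina and Tirozzi (2003). Montanari and Zhou (2024) conjectured a related formula for projections of a Gaussian cloud. We know no reference for the version with random errors needed here, so we prove it. The upper bound uses the contact point method of Mourrat (2021). The lower bound uses the scheme of Aizenman, Sims and Starr (2003). Both rest on theorems of Panchenko (2013, 2015). A separate geometric argument converts volumes into counts of elemental fits.

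The model is
$$y_i=\mathbf x_i'\theta_o+u_i,\qquad i=1,\dots,n,\tag{1}$$
with i.i.d. observations. The following conditions are assumed throughout.

**F1.** $\mathbf x_i\sim N(0,I_p)$ is independent of $u_i$.

**F2.** $u_i$ has a bounded density $f$ that does not depend on $n$.

**F3.** $p/n\to\kappa\in(0,1)$.

By equivariance we take $\theta_o=0$, and any nonsingular covariance matrix reduces to (**F1**). No symmetry or moments of $f$ are required, so vertical outliers are allowed. An intercept and bad leverage points are not covered.

Fix $0<b<1$. The M-scale and the τ-scale (Yohai and Zamar, 1988) of a distribution $\mu$ are
$$s(\mu)=\inf\Big\{s>0:\int\rho_1(r/s)\,d\mu\le b\Big\},\qquad \tau^2(\mu)=s^2(\mu)\int\rho_2\big(r/s(\mu)\big)\,d\mu,\tag{2}$$
with $\tau=s$ if $s\in\{0,\infty\}$. We use the following conditions on the losses.

**A1.** For $j=1,2$, $\rho_j$ is even, continuous, zero at $0$, strictly increasing on $[0,c_j]$ and equal to 1 on $[c_j,\infty]$.

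**A2.** $\rho_2(t)/t^2$ is nonincreasing on $(0,\infty)$.

**A3.** $\rho_j$ is twice continuously differentiable, $\psi_j=\rho_j'>0$ on $(0,c_j)$, and $c_1\le c_2$.

Bisquare losses with $c_1\le c_2$ satisfy all three. The choice $\rho_1=\rho_2$ gives an S-estimate.

Let $\mu_n(\theta)$ be the empirical distribution of the residuals $r_i(\theta)=u_i-\mathbf x_i'\theta$, and put $\tau_n(\theta)=\tau(\mu_n(\theta))$. The exact estimate $\hat\theta_n$ minimizes $\tau_n$ over $\mathbb R^p$. For a set $S$ of $p$ indices, let $\theta_S$ be the fit with $r_i(\theta_S)=0$ for $i\in S$. The resampled estimate is
$$\mathbf T_n=\arg\min\{\tau_n(\theta):\theta\in\{\theta_{S_1},\dots,\theta_{S_N}\}\},\tag{3}$$
where $S_1,\dots,S_N$ are drawn independently and uniformly.

We write $X$ for the design matrix, $X_S$ for its rows in $S$, $d\sigma$ for the uniform probability on the unit sphere, and $\xi$ for a standard normal variable. Let $\mathcal D$ be the space of smooth functions whose derivative has compact support. Let $\mathcal M$ be the compact space of probabilities on $[-\infty,\infty]$. Choose $\chi_j\in\mathcal D$ with $|\chi_j|,|\chi_j'|\le1$ and with dense span in $C[-\infty,\infty]$. On $\mathcal Z=[0,\infty)\times\mathcal M$ we use the distance
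$$|\gamma-\tilde\gamma|+\sum_{j\ge1}2^{-j}\Big|\int\chi_j\,d(\mu-\tilde\mu)\Big|,$$
with open balls $B(z,\varepsilon)$. A fit is summarized by $z_n(\theta)=(\|\theta\|,\mu_n(\theta))\in\mathcal Z$.

Section 2 finds the attainable values of $z_n(\theta)$. Section 3 treats the exact and the resampled estimates. The longer proofs are in the Appendix.

## 2 Residual Distributions

The next lemma, proved in the Appendix, collects the properties of the sample that we need.

**Lemma 1** *Almost surely, the following hold for large $n$.*

*(i) $\|X\|\le3\sqrt n$. Hence $\theta\mapsto z_n(\theta)$ is 4-Lipschitz.*

*(ii) Given $\delta>0$, there is $a>0$ such that all $\min(|S|,p)$ singular values of $X_S$ are at least $a\sqrt n$ whenever $||S|-p|\ge\delta n$.*

*(iii) Given $\delta,R>0$, there is $\eta>0$ such that every $\theta$ with $\|\theta\|\le R$ has fewer than $p+\delta n$ residuals in $[-\eta,\eta]$.*

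*(iv) Given $a>0$, the singular values $s_i$ of $X_S$ satisfy, uniformly over $|S|=p$,*
$$\Delta_a(S):=\prod_i\max(s_i,a\sqrt p)=p^{p/2}e^{p\lambda(a)+o(p)},$$
*where $\lambda(a)\downarrow-1/2$ as $a\downarrow0$.*

Let $\omega\ge0$ be a step function equal to $\omega_j$ on $[t_{j-1},t_j)$, where $0=t_0<\dots<t_r=1$. For $\gamma\ge0$ and bounded continuous $\phi$, put $\phi_r=\phi$ and
$$\phi_{j-1}(y)=\frac1{\omega_j}\log E\exp\big\{\omega_j\phi_j\big(y+\gamma\sqrt{t_j-t_{j-1}}\,\xi\big)\big\},\qquad V_\gamma(\omega,\phi)=E\phi_0(u_1).\tag{4}$$
When $\omega_j=0$ the step is an ordinary expectation.

For a distribution function $\zeta$ on $[0,1]$ and $a\ge0$, let
$$D(t)=\int_t^1\zeta,\qquad G_a(\zeta)=\frac12\int_0^1\Big(\frac1{a+D(t)}-\frac1{a+1-t}\Big)dt.$$
Since $D(t)\le1-t$, we have $G_a\uparrow G:=G_0$ as $a\downarrow0$. Define
$$\Lambda_\gamma(\phi)=\inf_\zeta\{V_\gamma(\zeta,\phi)+\kappa G(\zeta)\},\tag{5}$$
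where $\zeta$ ranges over the step distribution functions that equal 1 near 1. The following theorem is proved in the Appendix.

**Theorem 1** *Assume* (**F1**)–(**F3**). *For $\gamma\ge0$ and $\phi\in\mathcal D$, almost surely,*
$$\frac1n\log\int\exp\Big\{\sum_{i=1}^n\phi(r_i(\gamma\sigma))\Big\}d\sigma\longrightarrow\Lambda_\gamma(\phi).$$

Put
$$I(\gamma,\mu)=\sup_{\phi\in\mathcal D}\Big\{\int\phi\,d\mu-\Lambda_\gamma(\phi)\Big\}.$$
Let $\mathcal F$ be the closure of $\{I<\infty\}$ in $\mathcal Z$, and let $\mathcal F_\gamma$ be its section at $\gamma$. We say that measures $P_n$ on $\mathcal Z$ *have rate* $I$ if $\liminf n^{-1}\log P_n(U)\ge-\inf_UI$ for open $U$ and $\limsup n^{-1}\log P_n(C)\le-\inf_CI$ for compact $C$.

**Corollary 1** *Almost surely:*

*(a) The images of $d\gamma\,d\sigma$ under $(\gamma,\sigma)\mapsto z_n(\gamma\sigma)$ have rate $I$.*

*(b) Every point of $\mathcal F$ is the limit of a sequence $z_n(\theta_n)$, and every limit point of any sequence $z_n(\theta_n)$ lies in $\mathcal F$. Each $\mathcal F_\gamma$ is convex.*

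*(c) For $\rho\in C[-\infty,\infty]$, the minimum of $\int\rho\,d\mu$ over $\mathcal F_\gamma$ equals*
$$\Psi(\gamma,\rho)=\sup_{c,\omega}\Big\{-V_\gamma(\omega,-\rho^c)-\frac{\kappa\gamma^2}2\int_0^1\frac{dt}{c+\gamma^2\int_t^1\omega}\Big\}.\tag{6}$$
*Here $c>0$, $\omega\ge0$ is a nondecreasing step function, and $\rho^c(r)=\min_y\{\rho(y)+(r-y)^2/2c\}$.*

Proof: (a) The left side in Theorem 1 is 1-Lipschitz in $\phi$ for the supremum norm. By Lemma 1 (i) it is $3\|\phi'\|_\infty$-Lipschitz in $\gamma$. So the convergence holds for all $(\gamma,\phi)$ on a single event, and $I$ is lower semicontinuous.

For $\chi\in\mathcal D$, the function $t\mapsto\Lambda_\gamma(\phi+t\chi)$ is convex, being a limit of convex functions. By (11) below, the second derivative of $t\mapsto V_\gamma(\zeta,\phi+t\chi)$ is a mean of variances, and so is at most $\|\chi\|_\infty^2$. The infimum (5) is therefore also semiconcave in $t$, hence differentiable.

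Exponentially tight laws whose limiting logarithmic moment generating function is finite and Gateaux differentiable satisfy the large deviation principle with its Legendre transform (Dembo and Zeitouni, 1998, Corollary 4.6.14). Thus, for fixed $\gamma$, the law of $\mu_n(\gamma\sigma)$ has rate $I(\gamma,\cdot)$. Changing the radius by $\varepsilon$ moves $z_n$ by at most $4\varepsilon$. This gives the same bounds for shrinking balls in $\mathcal Z$, and (a) follows.

(b) An open set that meets $\mathcal F$ eventually has positive measure by (a), so it contains some $z_n(\theta)$. Conversely, the $\varepsilon$-ball around any $\theta_n$ has $d\gamma\,d\sigma$-measure at least $e^{-Cn}$ if $\theta_n$ is bounded. Hence $I$ is finite somewhere within distance $5\varepsilon$ of any limit point. The same argument at fixed radius shows that $\mathcal F_\gamma$ is the closure of the convex set $\{I(\gamma,\cdot)<\infty\}$.

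(c) The case $\gamma=0$ is immediate, and by uniform approximation we may take $\rho\in\mathcal D$. A spherical cap of radius $\varepsilon\le 1$ has measure at least $(\varepsilon/3)^p$. So by (b) the minimum equals $-\lim_{\beta\to\infty}\Lambda_\gamma(-\beta\rho)/\beta$. Note that $V_\gamma(\zeta,\beta\phi)=\beta V_\gamma(\beta\zeta,\phi)$.

Given $(c,\omega)$, take $\zeta=\omega/\beta$ on $[0,1-c/(\beta\gamma^2))$ and $\zeta=1$ afterwards. By Laplace's method the first step of (4) for $(\beta\zeta,-\rho)$ tends uniformly to $-\rho^c$. Also $-\kappa G(\zeta)/\beta$ tends to the last term of (6). Hence the minimum is at least $\Psi$.

Given $\zeta$, take $\omega=\beta\zeta$ and $c=\gamma^2/\beta$. Then $0\le\rho-\rho^c\le c\|\rho'\|_\infty^2/2$, and
$$\int_0^1\frac{\gamma^2\,dt}{c+\gamma^2\beta D(t)}=\frac{2G_{\beta^{-2}}(\zeta)+\log(1+\beta^2)}\beta\le\frac{2G(\zeta)}\beta+o(1),$$
uniformly in $\zeta$. This gives the opposite inequality. □

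**Remark 1** *With $\omega=0$ the expression in (6) is $E\rho^c(u_1+\gamma\xi)-\kappa\gamma^2/2c$. This is the function whose saddle point describes convex M-estimates. The parameter $\omega$ is the correction for nonconvexity.*

## 3 Asymptotic Theory

We first check that the τ-scale passes to the limit.

**Lemma 2** *Assume* (**A1**) *and $\kappa<1-b$. Then $\tau$ is finite, positive and continuous at every $\mu$ with $(\gamma,\mu)\in\mathcal F$. There are $a_o,R_o>0$ such that, almost surely for large $n$, $\tau_n(\theta)\ge a_o\|\theta\|$ whenever $\|\theta\|>R_o$.*

Proof: By Corollary 1 (b) and Lemma 1 (i) and (iii), such a $\mu$ has no mass at $\pm\infty$, and $\mu\{0\}\le\kappa$. So $\int\rho_1(r/s)\,d\mu$ decreases continuously from $1-\mu\{0\}>b$ to 0. Where it equals $b$, $\mu$ charges $\{0<|r|<c_1s\}$, so the decrease is strict there. The first claim follows.

Take $\delta$ with $\kappa+3\delta<1-b$, $M$ with $P(|u_1|>M)<\delta$, and $a$ from Lemma 1 (ii). Suppose that $p+2\delta n$ residuals are at most $a\|\theta\|/2$ in absolute value. Then $p+\delta n$ of them have $|u_i|\le M$, so $a\|\theta\|\le M+a\|\theta\|/2$. Hence, for $\|\theta\|>2M/a$, more than $bn$ residuals exceed $a\|\theta\|/2$, and the M-scale $s$ is at least $a\|\theta\|/(2c_1)$. If $\rho_1(t_o)=b/2$, a fraction at least $b/2$ of the $|r_i|/s$ exceed $t_o$. Thus $\tau_n^2\ge s^2\rho_2(t_o)b/2$. □

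**Theorem 2** *Assume* (**F1**)–(**F3**), (**A1**), (**A2**) *and $\kappa<1-b$. Put*
$$t(\gamma)=\inf_{s>0}\ s^2\sup_{\lambda\ge0}\big\{\Psi\big(\gamma,\rho_2(\cdot/s)+\lambda\rho_1(\cdot/s)\big)-\lambda b\big\},\qquad\tau_*^2=\min_{\gamma\ge0}t(\gamma).\tag{7}$$
*Almost surely, $\tau_n(\hat\theta_n)\to\tau_*$, the sequence $\|\hat\theta_n\|$ is bounded, and all its limit points minimize $t$. Every limit point of $z_n(\hat\theta_n)$ minimizes $\tau$ over $\mathcal F$.*

Proof: Lemma 2 and Corollary 1 (b) give all the assertions with $\min_{\mathcal F_\gamma}\tau^2$ in place of $t(\gamma)$. By (**A2**), $s^2\rho_2(r/s)$ is nondecreasing in $s$. So $\tau^2(\mu)$ is the minimum of $s^2\int\rho_2(r/s)\,d\mu$ over the $s$ with $\int\rho_1(r/s)\,d\mu\le b$. For fixed $s$, introduce a multiplier $\lambda\ge0$ for this constraint and apply the minimax theorem on the compact convex set $\mathcal F_\gamma$. Corollary 1 (c) then gives (7). □

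Elemental fits form a finite set, so Theorem 1 does not count them directly. The next lemma, proved in the Appendix, shows that a fit through almost $p$ observations is always close to an elemental one.

**Lemma 3** *Given $\varepsilon,R>0$, the following holds for every sufficiently small $\delta>0$, almost surely for large $n$. If $\|\theta\|\le R$ and $r_i(\theta)=0$ on a set $S'$ of $p-\lceil\delta n\rceil$ indices, then $\|\theta_S-\theta\|\le\varepsilon$ for some $S\supset S'$ with $|S|=p$.*

Let $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. Consider the open sets $A_\eta=\{(\gamma,\mu):\mu((-\eta,\eta))>\kappa-\eta\}$. Put
$$J_\eta(\gamma,\mu)=I(\gamma,\mu)+H(\kappa)+\kappa\log\frac{2\eta}{\sqrt{2\pi}\,\gamma}$$
on $A_\eta\cap\{\gamma>0\}$, and $J_\eta=\infty$ elsewhere. Define the lower semicontinuous function
$$J(z)=\lim_{\varepsilon\downarrow0}\ \liminf_{\eta\downarrow0}\ \inf_{B(z,\varepsilon)}J_\eta.\tag{8}$$

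**Theorem 3** *Assume* (**F1**)–(**F3**). *Almost surely, the laws of $z_n(\theta_S)$, given the sample and with $S$ uniform, have rate $J$.*

Proof: Let $\mathcal N(U)$ be the number of sets $S$ with $z_n(\theta_S)\in U$. Let $\mathrm{vol}(U)$ be the Lebesgue measure of $\{\theta:z_n(\theta)\in U\}$, and put $v_\eta=(2\eta)^p(e/p)^{p/2}$. The unit sphere has area $(2\pi e/p)^{p/2}e^{o(p)}$. So by Corollary 1 (a), the measures $\mathrm{vol}(\cdot)/\big(v_\eta\binom np\big)$ have rate $J_\eta$ on $A_\eta$.

Fix $z=(\gamma,\mu)$ and $0<\varepsilon<1$, and put $R=\gamma+3$. It is enough to prove, for all small $\eta$ and then large $n$, that
$$\mathcal N(B(z,\varepsilon))\le e^{2\varepsilon n}\,\mathrm{vol}(C)/v_\eta\quad\text{for a fixed compact }C\subset B(z,3\varepsilon)\cap A_\eta,\tag{9}$$
$$\mathrm{vol}(B(z,\varepsilon)\cap A_\eta)/v_\eta\le e^{\varepsilon n}\,\mathcal N(B(z,2\varepsilon)).\tag{10}$$
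Indeed, these give matching bounds for shrinking balls, and a finite covering handles compact sets.

*Proof of (9).* Put $\eta'=e^{-\varepsilon}\eta$ and $r=\varepsilon/4$. Fix a small $a>0$ and let $\eta\le ar/2$. For $|S|=p$, the set $K_S=\{v:\|X_Sv\|_\infty\le\eta'\}$ has volume $(2\eta')^p/\prod s_i$. It lies in an ellipsoid with semiaxes $(r/2)a\sqrt p/s_i$. Apply the volumetric covering bound in the directions with $s_i<a\sqrt p$. It shows that $K_S$ is covered by at most $\prod_{s_i<a\sqrt p}(3a\sqrt p/s_i)$ balls of radius $r$.

Since $K_S$ is symmetric and convex, the Brunn–Minkowski inequality shows that the centered ball $B_r$ contains at least as much of $K_S$ as any translate. So $K_S\cap B_r$ has volume at least $(2\eta')^p/\Delta_{3a}(S)$.

If $z_n(\theta_S)\in B(z,\varepsilon)$, then $z_n$ maps $\theta_S+(K_S\cap B_r)$ into the compact set $C$ of points within distance $2\varepsilon$ of $z$ that give mass at least $\kappa-\eta/2$ to $[-\eta',\eta']$. Given $\delta$ and then small $\eta$, Lemma 1 (iii) shows that no $\theta$ lies in more than $\binom{p+\lceil\delta n\rceil}{p}$ of the sets $\theta_S+(K_S\cap B_r)$. Lemma 1 (iv) now gives (9), if $a$ and $\delta$ are small enough.

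*Proof of (10).* The set of $\theta$ measured on the left is covered by the sets
$$Q_S=\{\theta:z_n(\theta)\in B(z,\varepsilon),\ |r_i(\theta)|<\eta\text{ for }i\in S\},\qquad|S|=\lfloor(\kappa-\eta)n\rfloor.$$
Pad $X_S$ with $k=p-|S|\le2\eta n$ zero rows, and raise each singular value below $\eta^2\sqrt p$ to that level. Call the result $\tilde X$. Interlacing and Lemma 1 (iv), applied to a set of $p$ indices containing $S$, give
$$|\det\tilde X|\ge(p/e)^{p/2}e^{-o(n)}\big(\eta^2\sqrt p/(3\sqrt n)\big)^k.$$
For $\theta\in Q_S$, the vector $y=\tilde X\theta-(u_S,0)$ satisfies $\sum(|y_i|-\eta)_+\le\eta^2Rp$. Integrating $\exp\{\eta^{-3/2}(\eta^2Rp-\sum(|y_i|-\eta)_+)\}$ bounds the volume of these $y$ by $(2\eta)^pe^{(R+1)\sqrt\eta\,p}$. Hence each $Q_S$ has volume at most $v_\eta e^{\varepsilon n/2}$ when $\eta$ is small.

It remains to count the nonempty $Q_S$. Take $\delta$ from Lemma 3 for the distance $\varepsilon/8$, so small that $\binom n{\lceil\delta n\rceil}^2\le e^{\varepsilon n/2}$. Let $\theta\in Q_S$, with $\eta$ small, and choose $S'\subset S$ of size $p-\lceil\delta n\rceil$. By Lemma 1 (ii), a move of length at most $\eta/a\le\varepsilon/8$ makes the residuals in $S'$ vanish. Lemma 3 then gives an elemental fit counted in $\mathcal N(B(z,2\varepsilon))$ whose index set contains $S'$. Each such fit arises from at most $\binom n{\lceil\delta n\rceil}^2$ sets $S$. This proves (10). □

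If a fixed fraction of the sample is contaminated, a clean subsample is likely to be drawn only when $N$ grows exponentially in $n$. This is the regime of the next theorem. For $\nu>0$, put
$$\tau_\nu=\inf\{\tau(\mu):J(\gamma,\mu)\le\nu\},\qquad\tau_\infty=\inf\{\tau(\mu):J(\gamma,\mu)<\infty\}.$$

**Theorem 4** *Assume* (**F1**)–(**F3**), (**A1**) *and $\kappa<1-b$.*

*(a) $\tau_\nu$ is finite, attained and nonincreasing in $\nu>0$. It equals $\tau_\infty$ for $\nu\ge H(\kappa)$.*

*(b) Suppose that $n^{-1}\log N\to\nu>0$, where $\nu$ is a continuity point of $\tau_\nu$. Then $\tau_n(\mathbf T_n)\to\tau_\nu$ in probability. The distance from $z_n(\mathbf T_n)$ to the set of minimizers of $\tau$ over $\{J\le\nu\}$ tends to zero in probability.*

*(c) Almost surely, $\min_S\tau_n(\theta_S)\to\tau_\infty$. If* (**A2**) *and* (**A3**) *also hold, then $\tau_\infty>\tau_*$.*

Proof: (a) If $J(z)<\infty$, each neighborhood of $z$ eventually contains some $z_n(\theta_S)$. Hence $z\in\mathcal F$, and the upper bound in Theorem 3 gives $J(z)\le H(\kappa)$. In view of Lemma 2, it remains to show that $J$ takes arbitrarily small values.

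Let $k=\lceil\delta n\rceil$ and $P(|u_1|>M)<\delta$. Any $p+3k$ observations include $p+2k$ with $|u_i|\le M$. By Lemma 1 (ii), for every unit vector $v$ at least $k$ of these have $|\mathbf x_i'v|\ge a$. Their least absolute deviations fit can be chosen elemental, and it satisfies $ka\|\theta\|\le\sum|\mathbf x_i'\theta|\le2Mn$. By double counting, a proportion at least $\binom{p+3k}p^{-1}$ of the elemental fits have norm at most $2M/(a\delta)$. Apply Theorem 3 and let $\delta\to0$.

(b) By Theorem 3, an open set on which $\inf J<\nu$ contains a sampled fit with probability tending to one. Since $\nu$ is a continuity point, $\tau_n(\mathbf T_n)\le\tau_\nu+o_p(1)$. By Lemma 2, $\|\mathbf T_n\|\le R$ for some $R$, with probability tending to one. If $O$ is an open neighborhood of $\{J\le\nu\}$, the minimum of $J$ on the compact set $\{\gamma\le R\}\setminus O$ exceeds $\nu$. By the union bound, this set contains no sampled fit with probability tending to one. Continuity of $\tau$ and compactness finish the proof.

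(c) The convergence follows in the same way from Theorem 3. For the strict inequality, write $s$ for the M-scale at $\theta$ and $t_i=r_i(\theta)/s$. Then
$$\nabla\tau_n^2(\theta)=-\frac sn\sum_iw_i\mathbf x_i,\qquad w_i=\psi_2(t_i)+\psi_1(t_i)\,\frac{\sum_l\big(2\rho_2(t_l)-t_l\psi_2(t_l)\big)}{\sum_lt_l\psi_1(t_l)}.$$
By (**A2**) the ratio is nonnegative, so $|w_i|\ge|\psi_2(t_i)|$.

At $\theta=\theta_S$ we have $w_i=0$ for $i\in S$. Condition on the observations in $S$ and on $(u_i,\mathbf x_i'\theta_S)$ for $i\notin S$. The projection of $\sum w_i\mathbf x_i$ on $\theta_S^\perp$ is then $N(0,\|w\|^2I_{p-1})$. For small $a>0$ we have $P(\chi^2_{p-1}\le a^2n)\le4^{-n}$. So almost surely for large $n$, $\|\sum w_i\mathbf x_i\|\ge a\sqrt n\|w\|$ for every $S$.

Take a subsequence along which the residual distribution of the best elemental fit converges to some $\mu$. As in Lemma 2, $\mu$ charges $\{0<|r|<c_1s(\mu)\}$. By (**A3**), the quantities $s$, $\|w\|^2/n$ and $n^{-1}\sum t_i\psi_1(t_i)$ stay bounded away from zero. Therefore so does the norm of the gradient. Lemma 1 (i) and implicit differentiation bound the second directional derivatives of $\tau_n^2$ on a ball of fixed radius around this fit. A gradient step of fixed small length thus lowers $\tau_n^2$ by a fixed amount. Hence $\tau_*<\tau_\infty$. □

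**Remark 2** *We do not prove that the minimizing radius $\gamma_*$ in Theorem 2 or Theorem 4 (b) is unique. When it is unique and the estimate is selected equivariantly, the direction of the error is uniform. Each coordinate of the error, multiplied by $\sqrt p$, then converges in law to $N(0,\gamma_*^2)$.*

**Remark 3** *Corollary 1 and Theorem 3 do not involve the losses. They give the limiting minimum of any criterion with the two properties in Lemma 2, such as the least trimmed squares scale with coverage in $(\kappa,1)$. For the jump loss, the M-scale is a quantile $s_b(\mu)$. It is lower semicontinuous, and $\limsup s_b(\mu_n)\le s_{b'}(\mu)$ if $\mu_n\to\mu$ and $b'<b$. So its minimum over $\theta$ converges to $\min_{\mathcal F}s_b$ at each continuity point $b<1-\kappa$ of this monotone function. We have not shown that $b=1/2$ is such a point.*

## 4 Appendix

**Proof of Lemma 1:** Part (i) is the usual bound on the norm of a Gaussian matrix. We work on that event.

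(ii) Let $Y$ be whichever of $X_S$ and $X_S'$ has size $m\times k$ with $m\ge k+\delta n$. If its least singular value is below $a\sqrt n$, some $v$ in an $a$-net of the unit sphere has $\|Yv\|\le4a\sqrt n$. This has probability at most $(3/a)^kC^na^m\le(3C)^na^{\delta n}$. Sum over the $2^n$ sets $S$ and take $a$ small.

(iii) Argue in the same way with an $\eta$-net of $\{\|\theta\|\le R\}$. By (**F2**), the residual vector on $S$ at a fixed point has norm at most $4\eta\sqrt n$ with probability at most $C^n\eta^{|S|}$.

(iv) The function $p^{-1}\log\Delta_a(S)$ is $(ap)^{-1}$-Lipschitz in the entries of $X_S$. Deviations of fixed size therefore have probability at most $e^{-cp^2}$, which survives the union bound. The quarter circle law gives the limit of the mean, and its logarithmic moment is $-1/2$. □

**Proof of Theorem 1:** Let $K\ge1$ bound $|\phi|$ and $\gamma|\phi'|$, and put $\varphi_i(\sigma)=\phi(r_i(\gamma\sigma))$. By the bounded differences inequality it suffices to find the limit of the mean.

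We index $V$, $G$ and $G_a$ by the quantile function $q$ of $\zeta$. A step function $q$ takes the value $q_j$ on $[m_j,m_{j+1})$, where $0=m_0<\dots<m_{k+1}=1$, $k\ge1$ and $q_0\le\dots\le q_k$. We use three known results. The first two are in Panchenko (2013, Chapters 2 and 4), and the third is Theorem 4 of Panchenko (2015).

**R1.** Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $m_1,\dots,m_k$. Let $\alpha\wedge\alpha'$ be the depth of the last common ancestor of two leaves. Let $U_k(\alpha)$ be a fixed function of independent variables attached to the vertices on the path to $\alpha$, identically distributed at each depth, with $Ee^{|U_k|}<\infty$. Put $U_{j-1}=m_j^{-1}\log E_je^{m_jU_j}$, where $E_j$ integrates depth $j$. Then $\log\sum v_\alpha e^{U_k(\alpha)}-U_0$ is a difference of two copies of the logarithm of the total mass of the unnormalized cascade. So it has mean zero and variance bounded in terms of the $m_j$. Two draws from weights proportional to $v_\alpha e^{U_k(\alpha)}$ satisfy $P(\alpha\wedge\alpha'\ge j)=1-m_j$.

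**R2.** Let $(R_{ll'})_{l,l'\ge1}$ be a weakly exchangeable, nonnegative definite array with unit diagonal. Suppose that it satisfies the Ghirlanda–Guerra (GG) identities
$$m\,E[g\,\chi(R_{1,m+1})]=Eg\;E\chi(R_{12})+\sum_{l=2}^mE[g\,\chi(R_{1l})]$$
for all continuous $\chi$ and all continuous functions $g$ of $(R_{ll'})_{l,l'\le m}$. Then $R_{12}\ge0$. The law of the array is determined by the quantile function $q$ of $R_{12}$ and depends continuously on it. For a step function $q$, the off-diagonal entries are distributed as $q_{\alpha^l\wedge\alpha^{l'}}$, with the $\alpha^l$ drawn from the cascade.

**R3.** If a jointly exchangeable pair $(R,Q)$ of such arrays satisfies these identities as a vector array, then $R_{12}$ and $Q_{12}$ are nondecreasing functions of $R_{12}+Q_{12}$.

*Step 1: properties of $V$.* Let $Y_q(\alpha)$ be a centered Gaussian field with covariance $q_{\alpha\wedge\alpha'}$. By (**R1**),
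$$V(q)=E\log\sum_\alpha v_\alpha E_\xi\exp\phi\big(u_1+\gamma Y_q(\alpha)+\gamma\sqrt{1-q_k}\,\xi\big).\tag{11}$$

Let $f_j$ be the function produced by (4) at time $q_j$. Raising $q_j$ by $dq$ replaces the exponent $m_{j+1}$ by $m_j$ on an interval of length $dq$. This changes $f_j$ by $-\frac12(m_{j+1}-m_j)\gamma^2(f_j')^2dq$. Hence
$$\partial V/\partial q_j=-\tfrac12(m_{j+1}-m_j)\,\gamma^2Ef_j'(W_j)^2.$$
Here $W_0=u_1+\gamma\sqrt{q_0}\,\xi$, and the step from $W_{j-1}$ to $W_j$ is the Gaussian step in (4) tilted by $e^{m_jf_j}$. Differentiating (4) shows that $f_j'(W_j)$ is a martingale. So $\gamma^2Ef_j'(W_j)^2$ is nondecreasing in $j$ and at most $K^2$. Summing by parts along the segment from $q$ to $\tilde q$ gives
$$V(\tilde q)-V(q)\le\frac{K^2}2\sup_{0\le t\le1}\int_t^1(q-\tilde q).\tag{12}$$
Thus $V$ extends continuously in $L^1$ to all quantile functions with values in $[0,1]$, and (12) persists. Lowering $q$ does not increase $G$. Approximation from below therefore shows that the infimum (5) is unchanged if all such $q$ are allowed.

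Now let $\langle\cdot\rangle$ be the average under a random probability on a sphere. Suppose that the overlaps $R_{ll'}=\sigma^l\cdot\sigma^{l'}$ of independent draws converge in law to an array as in (**R2**). For independent new observations, fixed $r$ and $a>0$, we claim that
$$E\log\Big\langle\exp\sum_{i\le r}\varphi_i(\sigma)\Big\rangle\to rV(q),\qquad E\log\big\langle e^{-(\mathbf x'\sigma)^2/2a}\big\rangle\to-\frac12\int_0^1\frac{dt}{a+D(t)}.\tag{13}$$
The moments of both brackets are means of continuous functions of the overlaps. Their logarithms are bounded in $L^2$, the second by Jensen's inequality. By polynomial approximation the limits exist and are continuous in $q$. For step functions they are computed by (**R1**). For the second limit, the recursion at time $t$ equals $-y^2/(2(a+D(t)))-\frac12\int_t^1(a+D)^{-1}$. This proves (13).

*Step 2: an enlarged system.* Fix a step function $q$ with $q_k<1$. Let $h$ take values $0\le h_0\le\dots\le h_k\le M$ on the same partition. Let $\mathbf Y_h(\alpha)\in\mathbb R^p$ have independent coordinates distributed as $Y_h$.

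For two points $(\sigma,\alpha)$ and $(\tilde\sigma,\tilde\alpha)$, put $R=\sigma\cdot\tilde\sigma$ and $Q=(\alpha\wedge\tilde\alpha)/k$. Enumerate the nonconstant monomials in $(R,Q)$ as $C_1,C_2,\dots$. Let $g_l(\sigma,\alpha)$ be independent centered Gaussian fields with covariances $C_l$. Each is a sum of independent fields attached to the vertices on the path to $\alpha$, so (**R1**) applies. With $s_p=p^{3/8}$, $0\le j\le n$ and $w\in[0,3]^{\mathbb N}$, define $F(j,h,w)=E\log Z$, where
$$Z=\sum_\alpha v_\alpha\int\exp\Big\{\sum_{i\le j}\varphi_i(\sigma)+\sqrt p\,\mathbf Y_h(\alpha)\cdot\sigma-\frac{ph_k}2+s_p\sum_l2^{-l}w_lg_l(\sigma,\alpha)\Big\}d\sigma.$$
Write $\langle\cdot\rangle$ for the corresponding Gibbs average.

The last sum in the exponent changes $F$ by $O(s_p^2)=o(p)$. Also $\mathrm{Var}\log Z=O(p)$. To see this, use (**R1**), and apply the Efron–Stein and Gaussian Poincaré inequalities to $U_0$ as a function of the observations and the root fields. Gaussian integration by parts gives
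$$E\langle g_l\rangle=s_p2^{-l}w_l(1-E\langle C_l\rangle),\qquad0\le\partial F/\partial w_l\le2s_p^24^{-l}w_l.\tag{14}$$

Let $\delta_l$ be the symmetric second difference of $F$ in $w_l$ with step $t=p^{-1/8}$. Since $\log Z$ is convex in $w_l$, its derivative lies between the two difference quotients. It follows that
$$s_p2^{-l}E\big\langle|g_l-E\langle g_l\rangle|\big\rangle\le(\partial^2F/\partial w_l^2)^{1/2}+\delta_l/t+O(\sqrt p/t).\tag{15}$$
Suppose that all $w_l\in[1,2]$ and that
$$E\big\langle|g_l-E\langle g_l\rangle|\big\rangle=o(s_p)\quad\text{for every }l.\tag{16}$$
Integrating $E\langle g\cdot g_l(\sigma^1,\alpha^1)\rangle$ by parts then gives the GG identities for $\chi=C_l$, up to $o(1)$. So every limit of the arrays $(R,Q)$ satisfies the GG identities.

*Step 3: the system without observations.* We claim that, uniformly in $h$,
$$F(0,h,0)+\frac p2\int_0^1hq\le pG(q)+o(p).\tag{17}$$
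The computation is of the kind used by Talagrand (2006). Put $\ell(y)=y-1-\log y\ge0$ and
$$D_j=D(q_j),\qquad\beta_0=1/D_0,\qquad\beta_j=\beta_{j-1}+m_j(h_j-h_{j-1}),\qquad y_j=\beta_jD_j.$$
The integral $\int e^{r\mathbf y\cdot\sigma}d\sigma$ increases with $r\ge0$, and $P(\chi_p^2\ge\beta_kp)\ge e^{-p\ell(\beta_k)/2-o(p)}$. Comparison with the law $N(0,I_p/\beta_k)$ therefore gives
$$\int e^{\sqrt p\,\mathbf y\cdot\sigma}d\sigma\le\exp\{\|\mathbf y\|^2/(2\beta_k)+p\ell(\beta_k)/2+o(p)\}.$$
By (**R1**),
$$\frac2pF(0,h,0)\le\ell(\beta_k)+\sum_{j=1}^k\frac1{m_j}\log\frac{\beta_j}{\beta_{j-1}}+\frac{h_0}{\beta_0}-h_k+o(1).$$
From $D_k=1-q_k$ and $D_{j-1}=D_j+m_j(q_j-q_{j-1})$ we obtain
$$2G(q)=\frac{q_0}{D_0}+\sum_{j=1}^k\frac1{m_j}\log\frac{D_{j-1}}{D_j}+\log D_k,$$
$$h_k-\int_0^1hq=h_0D_0+\sum_{j=1}^k\frac{y_j-y_{j-1}}{m_j}+\beta_kq_k-\beta_0q_0.$$
Since $y_0=1$, these three formulas combine to give
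$$\frac2pF(0,h,0)+\int_0^1hq-2G(q)\le-\sum_{j=1}^k\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)\ell(y_j)+o(1).$$
This proves (17).

*Step 4: the upper bound.* Fix $\eta>0$ and take $M>2K/(\kappa\eta)$. Let $(j,h,w)$ maximize, over its compact domain, the continuous function
$$\Phi=F(j,h,w)+\frac p2\int_0^1hq-\eta ph_k-j\big(V(q)+2K^2\eta\big)-s_p^2\sum_l2^{-l}(w_l-1)^2.$$
If $j=0$ or $h_k=M$, then (17) gives $\max\Phi\le pG(q)+o(p)$. We show that one of these two cases occurs for all large $n$.

Suppose instead that $j\ge1$ and $h_k<M$ along a subsequence. By (14), each $w_l$ lies in $[1,2]$. Maximality gives $\partial^2F/\partial w_l^2\le s_p^2$ and $\delta_l\le s_p^2t^2$. So (15) implies (16).

The Gibbs measure with $j-1$ observations has density at most $e^{2K}$ with respect to the one with $j$. Hence (16) holds for it too, and the two values of $E\langle g_l\rangle$ differ by $o(s_p)$. Pass to a subsequence along which both arrays converge. By (14), the pair $(R_{12},Q_{12})$ has the same limit law in the two systems. Let $q^*$ be the quantile function of the limit of $R_{12}$. Comparing $j$ with $j-1$ and using (13), we get
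$$V(q^*)\ge V(q)+2K^2\eta.\tag{18}$$

For $0\le i\le k$ we may add a small positive multiple of $1_{[m_i,1)}$ to $h$. The derivative of $F$ in this direction is $-\frac p2E\langle R\,1\{Q\ge i/k\}\rangle$. By (**R1**) and (**R3**), this mean tends to $\int_{m_i}^1q^*$. Maximality therefore gives $\int_{m_i}^1(q-q^*)\le2\eta$. The function $t\mapsto\int_t^1(q-q^*)$ is convex on each $[m_i,m_{i+1}]$, so the same bound holds for all $t$. Then (12) gives $V(q^*)\le V(q)+K^2\eta$, which contradicts (18).

Evaluating $\Phi$ at $j=n$, $h=0$ and $w\equiv1$ now yields
$$F(n,0,0)\le n\big(V(q)+2K^2\eta\big)+pG(q)+o(n).$$
Since $\eta$ and $q$ are arbitrary, $\limsup F(n,0,0)/n\le\Lambda_\gamma(\phi)$.

*Step 5: the lower bound.* Drop the cascade, and let $g_l(\sigma)$ have covariance $R^l$. Keep the factor $s_p$. Let $F_d(w)$ be the mean log partition function in dimension $d\le p$, with a Poisson$(d/\kappa)$ number of observations. Then $F_p(w)=F(n,0,0)+o(n)$ and $F_{\lceil p^{3/4}\rceil}(w)=o(n)$. Let the $w_l$ be independent and uniform on $[1,2]$. By telescoping, it suffices to prove that
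$$\liminf E_w[F_d(w)-F_{d-1}(w)]\ge\Lambda_\gamma(\phi)/\kappa\tag{19}$$
along every sequence with $p^{3/4}<d\le p$.

Consider the intermediate system in dimension $d$ with a Poisson$((d-1)/\kappa)$ number of observations. Let $Z$ be its partition function and $\langle\cdot\rangle$ its Gibbs average. Then
$$F_d-E\log Z=E\log\Big\langle\exp\sum_{i\le r}\varphi_i(\sigma)\Big\rangle,\tag{20}$$
where the $r\sim\text{Poisson}(1/\kappa)$ observations are new.

Let $Z(y)$ be the average of the Gibbs weight over the slice $\sqrt d\,\sigma_d=y$. Then $E\log Z(0)=F_{d-1}$. Moving from the equator to this slice replaces the overlap $R$ by $R+(1-R)y^2/d$. By Gaussian interpolation, the mean logarithm changes by at most $K^2y^2/d$ for each observation, and by $O(s_p^2y^2/d)$ for the fields $g_l$. Hence $E\log Z(y)\ge F_{d-1}-Cy^2$.

Let $\pi_d$ be the density of $\sqrt d\,\sigma_d$ under $d\sigma$, and put $k_a(y)=e^{-y^2/2a}$. Then
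$$Z\,\langle k_a(\sqrt d\,\sigma_d)\rangle=\int k_a(y)\pi_d(y)Z(y)\,dy.$$
The law with density $\pi_d$ tends to the standard normal. So Jensen's inequality gives
$$E\log Z-F_{d-1}\ge-E\log\langle k_a(\sqrt d\,\sigma_d)\rangle-\tfrac12\log(1+1/a)-Ca-o(1).\tag{21}$$
In particular, $F_d-F_{d-1}$ is bounded below, uniformly in $w$.

The bounds (14) and (15) hold for the intermediate system. Integrating over $w_l$ shows that the means of $\partial^2F/\partial w_l^2$ and $\delta_l/t^2$ are $O(s_p^2)$. So (16) holds in measure with respect to $w$.

Suppose that (19) fails. Along a subsequence we can then choose $w$ so that (16) holds, the overlap arrays converge, and $F_d-F_{d-1}\le\Lambda_\gamma(\phi)/\kappa-\varepsilon$ for some $\varepsilon>0$. Let $q$ be the limiting quantile function. By (13), the expression (20) tends to $V(q)/\kappa$.

The law of the Gibbs measure is rotation invariant. So in (21) we may replace $\sqrt d\,\sigma_d$ by $\sqrt d\,\mathbf x'\sigma/\|\mathbf x\|$, with $\mathbf x$ an independent standard Gaussian vector. We have $\sup_y|k_a(cy)-k_a(y)|\to0$ as $c\to1$. Bound $\log\langle k_a\rangle$ by $\log(\varepsilon'+\langle k_a\rangle)$, pass to the limit, and let $\varepsilon'\downarrow0$. The second limit in (13) shows that the lower limit of (21) is at least $G_a(q)-Ca$. Letting $a\downarrow0$, we obtain
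$$\liminf(F_d-F_{d-1})\ge V(q)/\kappa+G(q)\ge\Lambda_\gamma(\phi)/\kappa.$$
This contradiction proves (19) and the theorem. □

**Proof of Lemma 3:** We may assume $\varepsilon\le\min(1,R)$, and we prove the claim with $3\varepsilon$ in place of $\varepsilon$. Put $k=\lceil\delta n\rceil$. Fix $S'$ and condition on its observations. The fits with zero residuals on $S'$ form an affine space $A$ of dimension $k$. Take an $\varepsilon$-net of $A\cap\{\|\theta\|\le R\}$ with at most $(3R/\varepsilon)^k$ points. It suffices to find an elemental fit in $A$ within $2\varepsilon$ of each net point $\theta$.

Choose orthonormal vectors $e_1,\dots,e_L$ parallel to $A$ and orthogonal to $\theta$. For $i\notin S'$, call $j$ a *hit* if $|r_i(\theta+\varepsilon e_j)|\le w$. Let $N_i$ be the number of hits. Put $b_{ij}=1/N_i$ for hits and $b_{ij}=0$ otherwise. For unit vectors $v_1,\dots,v_L$ parallel to $A$, set
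$$Y_i=\sum_jb_{ij}|\mathbf x_i'v_j|.$$

Put $\kappa'=(1-\kappa)/3$ and $\beta=16^{-1/\kappa'}$. The other constants are chosen in the following order.

1. Take $M$ with $P(|r_i(\theta)|>M)\le\beta/3$ for all $\|\theta\|\le R$. Given $r_i(\theta)\in[-M,M]$, the hits are independent and have probability at least $cw$, for all $w\le1$ and some $c=c(M,\varepsilon)>0$.
2. The number $N_i'$ of hits with $|\mathbf x_i'v_j|<a$ has mean at most $2Lwa\|f\|_\infty$. Take $a\le1$ so small that Markov's inequality gives $P(N_i'\ge cLw/4)\le\beta/3$.
3. Take $w<\varepsilon\kappa'a/8$. Then take $L$ so large that $P(N_i<cLw/2,\ |r_i(\theta)|\le M)\le\beta/3$.

With these choices $P(Y_i<a/2)\le\beta$. There are at least $2\kappa'n$ independent indices $i\notin S'$. Hence $\sum_iY_i\ge\kappa'an/2$, except with probability at most $2^n\beta^{\kappa'n}=8^{-n}$.

Let each $v_j$ range over a net of mesh $\kappa'a/(12L)$. If $\delta$ is small, there are at most $4^n$ choices of $S'$, $\theta$ and the net points $v_j$. By the union bound and Lemma 1 (i), almost surely for large $n$, all unit vectors $v_j$ parallel to $A$ satisfy
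$$\sum_j\sum_ib_{ij}|\mathbf x_i'v_j|\ge\frac{\kappa'an}4>\frac{2w}\varepsilon\sum_j\sum_ib_{ij}.$$
Minimizing over each $v_j$ separately, we find an index $j$ such that
$$\sum_ib_{ij}|\mathbf x_i'v|>\frac{2w}\varepsilon\,\|v\|\sum_ib_{ij}\quad\text{for all }v\ne0\text{ parallel to }A.\tag{22}$$

Now minimize $\sum_ib_{ij}|r_i(\theta+\varepsilon e_j+v)|$ over $v$ parallel to $A$. By (22) this piecewise linear convex function is coercive. Its minimum is therefore attained at a point where $k$ further residuals vanish, which is an elemental fit. Comparison with $v=0$ gives $\sum_ib_{ij}|\mathbf x_i'v|\le2w\sum_ib_{ij}$. By (22), $\|v\|<\varepsilon$. □
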